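# Pure Differential Privacy for Functional Summaries under Weak-ℓ¹ Sensitivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Independent Component Laplace Process (ICLP) mechanism of Lin and Reimherr releases a Hilbert-space-valued summary under pure differential privacy (DP) exactly when a weighted $\ell^1$ sensitivity is finite. This work shows that pure DP itself requires less. We introduce the *Corrected Student Process* (CSP) mechanism, which adds a heavy-tailed process and then alters the output law by an arbitrarily small amount in total variation. It is feasible whenever the Cameron–Martin sensitivity is finite, and its noise is never more than a constant multiple of that of the ICLP. It can also be calibrated to the weak-$\ell^1$ sensitivity, at the price of a factor $\log\log n$ for $n$ records and a fixed privacy budget. No mechanism avoids this factor. For means over orthosymmetric convex domains we obtain the optimal noise scale among all pure DP mechanisms, and for ellipsoids the minimax error, both up to universal constants. Every additive noise mechanism can be worse by an unbounded factor.

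**Keywords:** Differential Privacy, Functional Data Analysis, Hilbert Space, Weak-$\ell^1$ Sensitivity, Minimax Risk.

## 1 Introduction

Differential privacy (Dwork et al., 2006) bounds how much a released statistic can reveal about one individual. Many statistics of interest are functions, such as mean curves, density estimates and regression fits. These are usually protected by adding a stochastic process whose covariance operator $C$ reflects their smoothness.

The summaries that can be protected in this way depend on the notion of privacy. For $(\epsilon,\delta)$-DP, the coefficients of $f_D-f_{D'}$, standardized by $C$, need only be bounded in $\ell^2$. For $\epsilon$-DP, the main theorem of Lin and Reimherr (2024) requires them to be bounded in $\ell^1$, and the same paper proves that its mechanism fails in between. Natural summaries lie in this gap. One is a kernel estimate built from the exponential kernel, when that kernel is also the noise covariance. We show that the gap closes once the law of the noise is allowed to depend very slightly on the data.

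### 1.1 Our Contributions

1. We construct an $\epsilon$-DP mechanism for arbitrary summaries that is feasible if and only if the $\ell^2$ sensitivity is finite. Its sensitivity charges only a window of the ordered coefficients in $\ell^1$. It is at most $5/2$ times the ICLP sensitivity and, for fixed $\epsilon$, at most $O(\log\log n)$ times the weak-$\ell^1$ sensitivity (Theorem 3). A sharper calibration holds for averages (Theorem 4).

2. We prove matching lower bounds against all $\epsilon$-DP mechanisms for the mean. They determine the optimal noise scale for every orthosymmetric convex domain (Theorem 5) and the minimax error for every ellipsoid (Theorem 6).

3. We determine the same quantities for additive mechanisms, allowing any noise and any preprocessing of the data (Theorem 7). On a weak-$\ell^1$ domain, the best additive mechanism pays $\log n$ where ours pays $\log\log n$.

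These results are information-theoretic. We do not give an efficient sampler, and the constants are not optimized.

### 1.2 Related Works

Gaussian process noise for $(\epsilon,\delta)$-DP was developed by Hall et al. (2013) and Mirshani et al. (2019). Reimherr and Awan (2019) ruled out elliptical noise for $\epsilon$-DP in infinite dimensions. The work closest to ours is Lin and Reimherr (2024).

For $d$ linear queries on datasets of unbounded size, Hardt and Talwar (2010) and Bhaskara et al. (2012) approximate the optimal squared error within $O(\log^2d)$. The latter also show, by averaging over datasets, that additive noise is essentially optimal in that model. Our lower bounds use a version of this averaging together with the usual packing argument. Theorems 5–7 show that the optimality of additive noise does not extend to a given sample size. For a given sample size, Nikolov et al. (2013) obtain a factor polylogarithmic in the dimension and the universe size. Our lower bounds cover fewer domains than theirs, but are tight and free of both parameters.

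Several ingredients of the mechanism have precedents. Lipschitz envelopes of log-likelihoods were used by Borgs et al. (2018), and recently for query release by Fitzsimons (2026). Other conversions to pure DP, for finite-dimensional outputs or finite universes, are due to Lin et al. (2025) and Zou (2026). Enforcing stability through sub-datasets alone appears in Cummings and Durfee (2020), Ghazi et al. (2023) and Linder et al. (2025). Student noise was used with smooth sensitivity by Bun and Steinke (2019). Splitting a random sum into an $\ell^1$ head and an $\ell^2$ tail follows Montgomery-Smith (1990). What is new here is the dimension-free calibration and its optimality.

### 1.3 Notations and Organization

We write $[n]=\{1,\dots,n\}$ and $\chi(u)=\max\{-1,\min\{u,1\}\}$, applied coordinatewise to sequences. The Euclidean norm is $|\cdot|$, and logarithms are natural unless a base is shown. Outside Section 3.3, the constants in $\lesssim$ and $\asymp$ are universal.

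Section 2 fixes the setting. Section 3 presents the mechanism, Section 4 studies its optimality, and Section 5 concludes. The proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Functional Summaries and Spaces

Let $\mathbb H$ be a real separable Hilbert space. Let $C$ be a trace-class covariance operator with eigenvalues $\lambda_j>0$ and orthonormal eigenbasis $\{\phi_j\}$. A summary is a map $D\mapsto f_D$ from $\mathcal X^n$ to $\mathbb H$.

For $h\in\mathbb H$, put $h_j=\langle h,\phi_j\rangle$ and call $h_j/\sqrt{\lambda_j}$ the *standardized coefficients*. Their decreasing rearrangement is
$$h_k^*=\sup_{|J|=k}\ \min_{j\in J}|h_j|/\sqrt{\lambda_j},$$
with $h_k^*=0$ for $k>\dim\mathbb H$. Define
$$\|h\|_{1,C}=\sum_jh_j^*,\qquad \|h\|_{w,C}=\sup_j\,jh_j^*,\qquad \|h\|_C=\Big(\sum_jh_j^{*2}\Big)^{1/2}.$$
The first and last are the norms of $\mathcal H_{1,C}$ and of the Cameron–Martin space $\mathcal H_C$. The middle one is the weak-$\ell^1$ quasi-norm.

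### 2.2 Differential Privacy

Let $d_H(D,D')$ be the number of positions in which two datasets differ. A mechanism with output laws $P_D$ is $\epsilon$-DP if $P_D(B)\le e^\epsilon P_{D'}(B)$ for all Borel sets $B$ whenever $d_H(D,D')=1$. Throughout, $0<\epsilon\le1$. A mechanism is *additive* if it releases some summary plus a noise whose law does not depend on $D$.

We define $\Delta_1$, $\Delta_w$ and $\Delta_2$ as
$$\sup_{D\ne D'}\frac{\|f_D-f_{D'}\|}{d_H(D,D')}$$
for $\|\cdot\|_{1,C}$, $\|\cdot\|_{w,C}$ and $\|\cdot\|_C$, respectively. For the two norms this is the usual global sensitivity. For the quasi-norm, the supremum over non-adjacent pairs is needed.

### 2.3 The ICLP Mechanism

The ICLP is $\sum_j\sqrt{\lambda_j}Z_j\phi_j$, with independent Laplace variables $Z_j$ of variance one. Lin and Reimherr (2024) prove that adding this process gives $\epsilon$-DP at scale $\sqrt2\Delta_1/\epsilon$ in this normalization. They also prove that no scale suffices if some adjacent difference lies outside $\mathcal H_{1,C}$.

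## 3 The Corrected Student Process Mechanism

### 3.1 The Student Process and Its Correction

Let $\xi_j$ be independent with density proportional to $(1+z^2)^{-3}$, so that $\mathbb E\xi_j^2=1/3$ and $\mathbb E\xi_j^4=1$. The series
$$Z=\sum_j\sqrt{\lambda_j}\,\xi_j\phi_j$$
converges in $\mathbb H$. For $\sigma>0$, let $Q_D$ be the law of $f_D+\sigma Z$.

The density of $\xi_j$ is positive and has finite Fisher information. Hence, if $\Delta_2<\infty$, the laws $Q_D$ are equivalent, and their likelihood ratios are almost sure limits of the coordinatewise products (Kakutani, 1948; Shepp, 1965).

Fix $x_0\in\mathcal X$. Let $Q_0$ be the law for the dataset $(x_0,\dots,x_0)$, and put $q_D=dQ_D/dQ_0$. For $S\subseteq[n]$, let $D_S$ be $D$ with the records in $S$ replaced by $x_0$.

**Definition 1.** The CSP mechanism at scale $\sigma$ draws $\tilde f_D$ from the law $P_D$ whose density with respect to $Q_0$ is proportional to
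$$p_D(y)=\max_{S\subseteq[n]}\ \min_{S\subseteq U\subseteq[n]}\ \exp\Big\{\frac\epsilon3\big(|U\setminus S|-|S|\big)\Big\}\,q_{D_U}(y).\tag{1}$$

**Lemma 2.** If $d_H(D,D')=1$, then $p_D\le e^{2\epsilon/3}p_{D'}$.

Formula (1) leaves $q_D(y)$ unchanged when $|\log(q_D/q_{D_S})(y)|\le\epsilon|S|/3$ for all $S$. Thus the noise has to hide only the deletion of records that are present, and only with high probability. Heavy tails make this cheap, because a large shift in one coordinate costs only its logarithm.

### 3.2 Feasibility in Separable Hilbert Spaces

Fix a tolerance $0<\gamma\le\epsilon/10$. It measures the size of the correction and is not a privacy parameter. Put
$$m=\lceil n\epsilon\rceil,\qquad L=\lceil\log(2n/\gamma^2)\rceil,\qquad R=\lceil L/\epsilon\rceil .$$
Define the tail and window functionals
$$T(h)=\max_{k\le m}\Big(k\sum_{j\ge k}h_j^{*2}\Big)^{1/2},\qquad W_{k,r}(h)=\sum_{j=k}^rh_j^*+\Big(r\sum_{j>r}h_j^{*2}\Big)^{1/2},$$
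and the sensitivity
$$\Delta_\star=\sup_{D\ne D'}\frac{T(f_D-f_{D'})+\max_{k\le m}W_{k,kR}(f_D-f_{D'})}{d_H(D,D')}.$$

**Theorem 3 (The CSP Mechanism).** Let $f$ be any summary and let $A=10^4$.

1. If $\sigma\ge A\Delta_\star/\epsilon$, then the CSP mechanism is $\epsilon$-DP. For all $D$ and all $h\in\mathbb H$,
$$d_{\rm TV}(P_D,Q_D)\le\gamma,\qquad \mathbb E\langle\tilde f_D-f_D,h\rangle^2\le\sigma^2\langle Ch,h\rangle .\tag{2}$$
In particular, $\mathbb E\|\tilde f_D-f_D\|_{\mathbb H}^2\le\sigma^2\operatorname{tr}C$.

2. The sensitivity satisfies
$$\Delta_2\le\Delta_\star\le\min\Big\{\tfrac52\Delta_1,\ \ (4+\log R)\,\Delta_w,\ \ 3\sqrt{mR}\,\Delta_2\Big\}.\tag{3}$$

3. If $\Delta_2=\infty$, then for no $\sigma$ is there an $\epsilon$-DP mechanism within total variation $1/10$ of $Q_D$ for every $D$.

The first upper bound in (3) recovers the privacy and second-moment guarantees of the ICLP up to a constant. The third extends feasibility from $\mathcal H_{1,C}$ to all of $\mathcal H_C$. The second gives
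$$\sigma=O\big(\Delta_w\log\log n/\epsilon\big)$$
when $\epsilon\ge1/\log n$ and $\gamma$ is an inverse polynomial in $n$.

For averages, a single window is enough. Call $f$ *mean-type* if
$$\langle f_D,\phi_j\rangle=\psi_j\Big(\frac1n\sum_{i=1}^n\langle g(x_i),\phi_j\rangle\Big)$$
for some $g:\mathcal X\to\mathbb H$ and some $1$-Lipschitz functions $\psi_j$. This class contains sample means, kernel estimates, and both regularized mean estimators of Lin and Reimherr.

**Theorem 4 (Mean-Type Summaries).** For a mean-type summary, part 1 of Theorem 3 also holds with $\Delta_\star$ replaced by
$$\Delta_\circ=\sup_{D\ne D'}\frac{T(f_D-f_{D'})}{d_H(D,D')}+\frac1n\sup_{x,x'}W_{1,L}\big(g(x)-g(x')\big).$$

### 3.3 Examples for Smooth Functions

We will repeatedly use the bound
$$jh_j^*\le2\Big(k\sum_{i\ge k}h_i^{*2}\Big)^{1/2},\qquad k=\lceil j/2\rceil,\tag{4}$$
which follows by keeping only the terms $k\le i\le j$.

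**Kernel estimates.** Let $C$ be the periodized exponential kernel on $\mathbb R/\mathbb Z$. Its eigenfunctions are trigonometric and $\lambda_j\asymp j^{-2}$. For $f_D=n^{-1}\sum_iC(\cdot,x_i)$, one record changes the $j$th standardized coefficient by $O(1/(nj))$. Replacing the record $0$ by $1/2$ attains this order at every odd cosine frequency. So $\Delta_1=\infty$ and the ICLP with covariance $C$ is infeasible. Theorem 4 applies with $\sigma\lesssim(\log L)/(n\epsilon)$.

**Regularized empirical risk minimization.** For this nonlinear summary, Lin and Reimherr use a bound $\|f_D-f_{D'}\|_{C^\eta}\le b$ for adjacent datasets. When $\lambda_j\asymp j^{-\beta}$, their calibration is finite only for $\eta>1+1/\beta$. Theorem 3 applies for every $\eta\ge1$. At $\eta=1+1/\beta$, every $h$ satisfies $\sum_{j\ge k}h_j^{*2}\lesssim\|h\|_{C^\eta}^2/k$. By (4), $\Delta_w\lesssim b$, so $\sigma\lesssim b(\log R)/\epsilon$ suffices.

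## 4 Optimal Protection for the Mean

In this section $n\ge2^{16}$, $n^{-1/2}\le\epsilon\le1$ and $\gamma=\epsilon/10$. Then $L\asymp\log n$ and $m\asymp n\epsilon$. The target is the sample mean $\bar x_D$.

The domain $\mathcal X\subset\mathbb H$ is bounded, convex and *orthosymmetric*: if $x\in\mathcal X$ and $|y_j|\le|x_j|$ for all $j$, then $y\in\mathcal X$. Sobolev ellipsoids, hyperrectangles and convex Besov bodies are examples.

### 4.1 The Optimal Noise Scale

Let $\sigma^*$ be the infimum of those $\sigma$ for which some $\epsilon$-DP mechanism $\tilde\mu$, of any form, satisfies
$$\mathbb E\langle\tilde\mu_D-\bar x_D,\phi_j\rangle^2\le\sigma^2\lambda_j\quad\text{for all }D\text{ and }j.\tag{5}$$

**Theorem 5.** We have $\sigma^*\asymp\Gamma_C/(n\epsilon)$, where
$$\Gamma_C=\sup_{h\in\mathcal X}\Big\{\sum_{j\le L}h_j^*+\max_{k\le m}kh_k^*\Big\}.$$
This order is attained by the CSP mechanism applied to a soft-thresholded mean.

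For the hyperrectangle $\{x:|x_j|\le\sqrt{\lambda_j}/j\}$, the mean has $\Delta_w\le2/n$, while $\Gamma_C\asymp\log\log n$. So no mechanism can remove the factor $\log\log n$ in the weak-$\ell^1$ calibration.

### 4.2 The Minimax Error

Let $\mathcal R=\inf_{\tilde\mu}\sup_D\mathbb E\|\tilde\mu_D-\bar x_D\|_{\mathbb H}^2$, with the infimum over all $\epsilon$-DP mechanisms.

**Theorem 6.**

1. If $\dim\mathbb H\le\sqrt{n\epsilon}$, then $\mathcal R\asymp(n\epsilon)^{-2}\inf_C\Gamma_C^2\operatorname{tr}C$, where $C$ ranges over covariances with eigenbasis $\{\phi_j\}$.

2. If $\mathcal X=\{x:\sum_{j\ge1}x_j^2/a_j^2\le1\}$ with $a_1\ge a_2\ge\dots>0$, then
$$\mathcal R\asymp\frac1{(n\epsilon)^2}\Big\{\Big(\sum_{j\le\log n}a_j\Big)^2+\sum_{j\le m}ja_j^2\Big\}.$$

### 4.3 Comparison with Additive Noise

Define $\sigma^*_{\rm add}$ and $\mathcal R_{\rm add}$ in the same way, but over additive mechanisms. The noise may have dependent components, and the summary may be any nonlinear approximation of the mean.

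**Theorem 7.** We have
$$\sigma^*_{\rm add}\asymp\frac1{n\epsilon}\sup_{h\in\mathcal X}\sum_{j\le m}h_j^*,\qquad\text{and, for ellipsoids,}\qquad \mathcal R_{\rm add}\asymp\frac1{(n\epsilon)^2}\Big(\sum_{j\le m}a_j\Big)^2 .$$
Both orders are attained by the ICLP mechanism after thresholding or truncation.

Thus additive noise pays the $\ell^1$ norm of the largest $n\epsilon$ coefficients. Pure DP requires this only for the largest $\log n$, and charges the others in weak $\ell^1$.

| Domain and quantity | Best additive mechanism | CSP (optimal) |
|---|---|---|
| Hyperrectangle of Section 4.1, noise scale | $\log n/(n\epsilon)$ | $\log\log n/(n\epsilon)$ |
| First-order Sobolev ball ($a_j=1/j$), squared error | $\log^2n/(n\epsilon)^2$ | $\log n/(n\epsilon)^2$ |

For $a_j=j^{-s}$ with a fixed $s\ne1$, the two errors have the same order in $n$.

## 5 Conclusion

The $\ell^1$ condition of the ICLP mechanism comes from requiring the noise to be independent of the data. A correction of negligible total variation extends pure DP to the whole Cameron–Martin space, and it yields optimal errors for means over the domains of Section 4.

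Three questions remain. Direct evaluation of (1) takes time exponential in $n$, so an efficient exact sampler is needed for practical use. For general nonlinear summaries, we do not know whether the term $\log(1/\epsilon)$ in $\log R$ is necessary. Finally, our lower bounds use orthosymmetry, and we have not determined the optimal error over a general convex domain.

## Appendix A. Proofs for Section 3

We use two standard inequalities.

**Contraction** (Ledoux and Talagrand, 1991, Theorem 4.12). Let $\theta_j$ be independent uniform signs, $\varphi_j$ be $1$-Lipschitz with $\varphi_j(0)=0$, and $F:\mathbb R_+\to\mathbb R_+$ be convex and increasing. For bounded $\mathcal A\subset\mathbb R^N$,
$$\mathbb EF\Big(\tfrac12\sup_{a\in\mathcal A}\Big|\sum_j\theta_j\varphi_j(a_j)\Big|\Big)\le\mathbb EF\Big(\sup_{a\in\mathcal A}\Big|\sum_j\theta_ja_j\Big|\Big).$$
The same holds with independent symmetric variables $Y_j$ in place of $\theta_j$. To see this, condition on the $|Y_j|$ and use the contractions $u\mapsto|Y_j|\varphi_j(u/|Y_j|)$.

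**Convex concentration** (Boucheron et al., 2013, Theorem 6.10). If $Y_1,\dots,Y_N\in[-1,1]$ are independent and $G$ is convex and $b$-Lipschitz, then $\mathbb P\{G(Y)>\mathbb EG(Y)+u\}\le e^{-u^2/(8b^2)}$ for $u>0$.

### A.1 Proof of Lemma 2

Let $F_D(S)$ be the inner minimum in (1), and let $D,D'$ differ in record $i$. If $i\in S$, then $F_D(S)=F_{D'}(S)$. If $i\notin S$, restricting the minimum to sets $U\ni i$ gives
$$F_D(S)\le e^{2\epsilon/3}F_D(S\cup\{i\})=e^{2\epsilon/3}F_{D'}(S\cup\{i\}).$$
Take the maximum over $S$. ∎

### A.2 Proof of Theorem 3, Part 1, and of Theorem 4

Fix $D$ and put $\rho=\epsilon/A$. Let $v^S$ be the sequence of standardized coefficients of $(f_D-f_{D_S})/\sigma$. We apply $T$ and $W_{k,r}$ to such sequences through their rearrangements. Under either hypothesis, $T(v^S)\le\rho|S|$.

**Step 1: the likelihood ratio.** Let $V(z)=3\log(1+z^2)$, so that $|V'|\le3$ and $|V''|\le6$. We claim that
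$$|V(z+u)-V(z)-V'(z)\chi(u)|\le11\log(1+u^2).\tag{6}$$
For $|u|\le1$, Taylor's theorem bounds the left side by $3u^2\le5\log(1+u^2)$. For $|u|>1$, the inequality $1+(z+u)^2\le2(1+z^2)(1+u^2)$, used in both directions, gives $|V(z+u)-V(z)|\le6\log(1+u^2)$. In that case also $|V'(z)\chi(u)|\le3\le5\log(1+u^2)$. This proves (6).

Let $|S|=t\ge1$. We use (4) for the ranks below $m$ and the definition of $T$ for the remaining ranks. Since $\rho t\le m$,
$$\sum_j\log\big(1+(v_j^S)^2\big)\le\int_0^\infty\log\Big(1+\frac{4\rho^2t^2}{x^2}\Big)dx+\frac{\rho^2t^2}m\le(2\pi+1)\rho t\le8\rho t .$$
Since $\chi(u)^2\le2\log(1+u^2)$, it follows that
$$|\chi(v^S)|^2\le16\rho t.\tag{7}$$

The variables $Y_j=V'(\xi_j)/3$ are independent, symmetric and bounded by one. Define
$$\ell_S=\log\frac{q_D}{q_{D_S}}(f_D+\sigma Z)=\sum_j\big[V(\xi_j+v_j^S)-V(\xi_j)\big],\qquad M_t=\max_{|S|=t}\Big|\sum_jY_j\chi(v_j^S)\Big|.$$
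These series converge almost surely. By (6),
$$|\ell_S|\le88\rho t+3M_t\le\epsilon t/30+3M_t.\tag{8}$$

In Steps 2 and 3 we prove that, for all $x\ge0$ and $1\le t\le n$,
$$\mathbb P\{M_t>\epsilon t/10+x\}\le2e^{-L-12x}.\tag{9}$$
By almost sure convergence and Fatou's lemma, it suffices to do so with the sums in $M_t$ restricted to finitely many coordinates.

**Step 2: general summaries.** Put $k=\lceil\epsilon t\rceil\le m$ and $r=kR\ge tL$. For a fixed $S$, split the coordinates according to the rank of $|v_j^S|$.

- By (7) and the Cauchy–Schwarz inequality, the ranks below $k$ contribute at most $\sqrt{\epsilon t\cdot16\rho t}=\epsilon t/25$.
- The ranks from $k$ to $r$ contribute at most $W_{k,r}(v^S)\le\rho t$.
- The remaining coefficients have squared norm at most $\rho^2t^2/r\le\rho^2t/L$.

By Hoeffding's inequality, the last group contributes more than $2\rho t+x$ in absolute value with probability at most
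$$2\exp\Big\{-\frac{L(2\rho t+x)^2}{2\rho^2t}\Big\}\le2e^{-2tL-2Lx/\rho}.$$
There are at most $n^t\le e^{tL}$ sets $S$, and $\epsilon/25+3\rho\le\epsilon/10$. A union bound gives (9).

**Step 3: mean-type summaries.** Let $u_i$ be the sequence of standardized coefficients of $(g(x_i)-g(x_0))/(n\sigma)$. Then $W_{1,L}(u_i)\le\rho$. Bound its $L$ largest terms in $\ell^1$ and apply Hoeffding's lemma to the rest. This gives
$$\mathbb E\exp\{(L/\rho)|\langle Y,u_i\rangle|\}\le2e^{3L/2}.$$

Because $f$ is mean-type, $\chi(v_j^S)=\varphi_j(\sum_{i\in S}u_{ij})$, where $\varphi_j$ is $1$-Lipschitz, vanishes at zero, and does not depend on $S$. Also $|\langle Y,\sum_{i\in S}u_i\rangle|\le t\max_i|\langle Y,u_i\rangle|$. The contraction inequality therefore yields
$$\mathbb E\exp\Big\{\frac{LM_t}{2\rho t}\Big\}\le2ne^{3L/2}\le e^{5L/2}.\tag{10}$$

If $24\rho t\le L$, Markov's inequality gives $\mathbb P\{M_t>7\rho t+x\}\le e^{-L-12x}$.

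Suppose instead that $24\rho t>L$. By (10) and Jensen's inequality, $\mathbb EM_t\le5\rho t$. By (7), $M_t$ is a convex $\sqrt{16\rho t}$-Lipschitz function of $Y$. Hence
$$\mathbb P\{M_t>773\rho t+x\}\le\exp\Big\{-\frac{(768\rho t+x)^2}{128\rho t}\Big\}\le e^{-4608\rho t-12x}\le e^{-L-12x}.$$
Since $773\rho\le\epsilon/10$, (9) holds in both cases.

**Step 4: conclusion.** Put $\Xi=\max_S(|\ell_S|-\epsilon|S|/3)$. The empty set shows that $\Xi\ge0$. By (8) and (9),
$$\mathbb P\{\Xi>x\}\le2ne^{-L-4x}\le\gamma^2e^{-4x}.$$
Integrating gives
$$\mathbb E(e^\Xi-1)^2\le\mathbb E(e^{2\Xi}-1)\le\gamma^2.\tag{11}$$

In (1), taking $S=\emptyset$ gives a lower bound and taking $U=S$ gives an upper bound. At $y=f_D+\sigma Z$ these read
$$e^{-\Xi}\le p_D(y)/q_D(y)\le e^{\Xi}.$$
Thus $\int|p_D-q_D|\,dQ_0\le\gamma$. The normalizing constant of $p_D$ therefore lies in $[1-\gamma,1+\gamma]$, and $d_{\rm TV}(P_D,Q_D)\le\gamma$. For adjacent datasets, Lemma 2 gives
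$$P_D(B)\le e^{2\epsilon/3}\,\frac{1+\gamma}{1-\gamma}\,P_{D'}(B)\le e^\epsilon P_{D'}(B).$$

Finally, $\mathbb E\langle Z,h\rangle^2=\langle Ch,h\rangle/3$ and $\mathbb E\langle Z,h\rangle^4\le\langle Ch,h\rangle^2$. By (11) and the Cauchy–Schwarz inequality,
$$\mathbb E\langle\tilde f_D-f_D,h\rangle^2\le\frac{\sigma^2\,\mathbb E[\langle Z,h\rangle^2e^\Xi]}{1-\gamma}\le\frac{1/3+\gamma}{1-\gamma}\,\sigma^2\langle Ch,h\rangle .$$
This proves (2). ∎

### A.3 Proof of Theorem 3, Parts 2 and 3

We have $k\sum_{j\ge k}h_j^{*2}\le(kh_k^*)\sum_{j\ge k}h_j^*$ and $r\sum_{j>r}h_j^{*2}\le(\sum_{j\le r}h_j^*)(\sum_{j>r}h_j^*)$. Hence
$$T(h)\le\|h\|_{1,C},\qquad W_{k,r}(h)\le\tfrac32\|h\|_{1,C}.$$
Summing the bound $h_j^*\le\|h\|_{w,C}/j$ gives
$$T(h)\le\sqrt2\,\|h\|_{w,C},\qquad W_{k,r}(h)\le\big(2+\log(r/k)\big)\|h\|_{w,C}.$$
Also $\|h\|_C\le T(h)\le\sqrt m\|h\|_C$ and $W_{k,r}(h)\le2\sqrt r\|h\|_C$. Together these prove (3).

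Suppose $\Delta_2=\infty$ and fix $\sigma$. There are adjacent $D,D'$ and finitely many coordinates on which the standardized coefficients of $f_D-f_{D'}$ have norm at least $20\sigma$. Chebyshev's inequality in that direction gives a half-space $B$ with $Q_D(B)\ge0.99$ and $Q_{D'}(B)\le0.01$. A mechanism as in part 3 would then satisfy $0.89\le0.11e^\epsilon$, which is false. ∎

## Appendix B. Proofs for Section 4

### B.1 Two Lemmas for Lower Bounds

For a sign vector $\theta$, write $\theta h$ for the vector with coordinates $\theta_jh_j$.

**Lemma 8.** Let $\zeta$ be a random vector in $\mathbb R^k$ with $s_j^2=\mathbb E\zeta_j^2<\infty$, and let $h\in(0,\infty)^k$. Suppose that, for all sign vectors $\theta$ and Borel sets $B$,
$$\mathbb P\{\zeta+\theta h\in B\}\le e^\epsilon\,\mathbb P\{\zeta\in B\}+2^{-k}\epsilon .$$
Then $\sum_jh_j/s_j\le48\epsilon$.

*Proof.* First, $h_j\le10s_j$. Otherwise $\mathbb P\{|\zeta_j|\ge h_j/2\}\le1/25$, and the set $B=\{z:z_j>h_j/2\}$ gives $24/25\le e/25+1/2$, which is false.

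Let $\psi(u)=(1+\chi(u/12))/2$ and $\pi_\theta(z)=\prod_j\psi(\theta_jz_j/s_j)$. The functions $\pi_\theta$ take values in $[0,1]$ and sum to one. Integrating the hypothesis over their level sets gives
$$\sum_\theta\mathbb E\,\pi_\theta(\zeta+\theta h)\le e^\epsilon+\epsilon\le1+3\epsilon .$$
On the other hand, $\sum_\theta\pi_\theta(\zeta+\theta h)=\prod_j(1+b_j)\ge1+\sum_jb_j$, where
$$b_j=\psi\big((\zeta_j+h_j)/s_j\big)-\psi\big((\zeta_j-h_j)/s_j\big)\ge0.$$
On the event $|\zeta_j|\le2s_j$, which has probability at least $3/4$, we have $b_j=h_j/(12s_j)$. So $\mathbb Eb_j\ge h_j/(16s_j)$, and the claim follows. ∎

Put $k_0=\lfloor\frac14\log_4(n\epsilon)\rfloor$. Then $k_0\ge1$ and $k_0\asymp L$. Let $h\in\mathcal X$ have positive coordinates on a set $J$ of size $k$ and vanish elsewhere. We use two kinds of random blocks of records.

- A *counting block*, for $k\le k_0$, has $N=\lceil2^k/\epsilon\rceil$ slots for each $\theta\in\{\pm1\}^J$. The first $N_\theta$ of these slots contain $\theta h$ and the others contain $0$. The $N_\theta$ are independent and uniform on $\{0,\dots,N-1\}$. The block has at most $2\cdot4^k/\epsilon\le\sqrt{n\epsilon}/(2\epsilon)$ records.
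- A *packing block*, for $2\le k\le m$, has $t=\lfloor k/(2\epsilon)\rfloor$ copies of $\theta h$, for a single uniform sign vector $\theta$. Here $k/(4\epsilon)\le t\le n$.

**Lemma 9.** Let $D$ consist of independent blocks, padded with zeros to $n$ records. For an $\epsilon$-DP mechanism with finite coordinate errors, put $\zeta=n(\tilde\mu_D-\bar x_D)$ and $s_j^2=\mathbb E\zeta_j^2$, where the expectation also averages over $D$. Each counting block in $D$ forces the first inequality below, and each packing block forces the second:
$$\sum_{j\in J}\frac{h_j}{s_j}\le48\epsilon,\qquad\qquad\sum_{j\in J}\min\Big\{1,\frac{16\epsilon^2s_j^2}{k^2h_j^2}\Big\}\ge\frac k{25}.\tag{12}$$

*Proof.* In a counting block, increasing $N_\theta$ by one changes one record and adds $\theta h$ to $n\bar x_D$. Apply the privacy inequality to this change whenever $N_\theta\le N-2$, and average. This gives
$$\mathbb P\{\zeta-\theta h\in B\}\le e^\epsilon\,\mathbb P\{\zeta\in B\}+1/N.$$
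Lemma 8, applied on the coordinates in $J$, proves the first inequality.

For a packing block, let $D^-$ denote all other records. Given $D^-$, the output law for any $\theta$ is at most $e^{\epsilon t}$ times the law obtained when the block is zero. Since $D^-$ is independent of $\theta$, the mutual information satisfies
$$I(\theta;\tilde\mu_D,D^-)\le\epsilon t\le k/2.$$
From $(\tilde\mu_D,D^-)$ one can compute $t\theta h+\zeta$. The sign of its $j$th coordinate differs from $\theta_j$ with probability at most $\min\{1,s_j^2/(th_j)^2\}$. Let $\bar p$ be the average of these error probabilities over $J$, and let $H$ be the binary entropy. Fano's inequality and concavity give $k(\log2-H(\bar p))\le k/2$. Since $H(1/25)<\log2-1/2$, we get $\bar p\ge1/25$. Now use $t\ge k/(4\epsilon)$. ∎

We record a consequence. Suppose that the numbers $s_j=\kappa\sqrt{\lambda_j}$ satisfy (12) for all blocks. By orthosymmetry, every $h\in\mathcal X$ then has $\sum_{j\le k_0}h_j^*\le48\kappa\epsilon$, and $kh_k^*\le20\kappa\epsilon$ for $2\le k\le m$. Since $k_0\asymp L$ and $h^*_j$ is nonincreasing,
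$$\Gamma_C\lesssim\kappa\epsilon.\tag{13}$$

### B.2 Proof of Theorem 5

*Lower bound.* Apply Lemma 9 to one block at a time. By (5), $s_j\le n\sigma\sqrt{\lambda_j}$. Both inequalities in (12) remain true when the $s_j$ increase. So (13) holds with $\kappa=n\sigma$.

*Upper bound.* Assume $0<\Gamma_C<\infty$. Let $g$ soft-threshold each standardized coefficient at level $\tau=\Gamma_C/m$, and put
$$f_D=g\Big(\frac1n\sum_ig(x_i)\Big).$$
This summary is mean-type. Each of its standardized coefficients is within $2\tau$ of that of $\bar x_D$.

Every $x\in\mathcal X$ has $x_m^*\le\tau$, so $g(x)$ belongs to $\mathcal X$ and has fewer than $m$ nonzero coordinates. Let $\mathcal X'$ be the set of elements of $\mathcal X$ with fewer than $2m$ nonzero coordinates. Soft thresholding is a coordinatewise contraction. Hence convexity and orthosymmetry give
$$g(x)-g(x')\in2\mathcal X',\qquad f_D-f_{D'}\in\frac{2d_H(D,D')}n\,\mathcal X'.$$
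Every $h\in\mathcal X'$ has $\|h\|_{w,C}\le2\Gamma_C$. It follows that $T(h)\le3\Gamma_C$ and $W_{1,L}(h)\le3\Gamma_C$, so $\Delta_\circ\le12\Gamma_C/n$. By Theorem 4, (5) holds with $\sigma=12A\Gamma_C/(n\epsilon)+2\tau$. ∎

### B.3 Proof of Theorem 6

*Part 1.* The upper bound follows from Theorem 5 by summing (5) over $j$.

For the lower bound, let $d=\dim\mathbb H$ and take a mechanism with worst-case squared error $r^2$. In the variables $z_j=s_j^2$, each inequality in (12) defines a closed convex subset of the simplex
$$\Big\{z\in[0,\infty)^d:\sum_jz_j\le n^2r^2\Big\}.$$
Every block has at most $\sqrt{n\epsilon}/(2\epsilon)$ records, so any $d+1$ blocks fit in one dataset. By Lemma 9, any $d+1$ of these sets intersect. By Helly's theorem and compactness, they all contain a common point $z$.

After discarding coordinates on which $\mathcal X$ vanishes, every $z_j$ is positive. Take $\lambda_j=z_j$. Then (13) gives $\Gamma_C^2\operatorname{tr}C\lesssim\epsilon^2n^2r^2$.

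*Part 2, upper bound.* Keep the first $m$ coordinates. The squared bias is at most $a_{m+1}^2\le2m^{-2}\sum_{j\le m}ja_j^2$. Let $B_k=\sum_{j\le k}a_j$, and for $j\le m$ set
$$\lambda_j=ja_j^2+B_La_j\mathbf 1\{j\le L\}.$$
For $h$ in the truncated ellipsoid, write $|h_j|=a_ju_j$ with $|u|\le1$. Then $\sum_{j\ge k}h_j^{*2}\le\sum_{j\ge k}u_j^2/j\le1/k$, so $kh_k^*\le2$ by (4). Moreover,
$$\sum_{j\le L}h_j^*\le\sum_{j\le L}u_j\sqrt{a_j/B_L}+\Big(L\sum_{j>L}u_j^2/j\Big)^{1/2}\le2.$$
Thus $\Gamma_C\le4$ and $\operatorname{tr}C\le B_L^2+\sum_{j\le m}ja_j^2$. Theorem 5 gives the bound, since monotonicity of $a_j$ implies $B_L\asymp B_{\lfloor\log n\rfloor}\asymp B_{k_0}$.

*Part 2, lower bound.* For a mechanism with worst-case squared error $r^2$, we always have $\sum_js_j^2\le n^2r^2$ in Lemma 9.

First use one counting block, with $h_j=a_j^{3/2}/B_{k_0}^{1/2}$ for $j\le k_0$. Hölder's inequality and (12) give
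$$B_{k_0}^2=\Big(\sum_jh_j^{2/3}\Big)^3\le\Big(\sum_j\frac{h_j}{s_j}\Big)^2\sum_js_j^2\le(48n\epsilon r)^2 .$$

Next use one packing block for each $k=2,4,8,\dots$ with $2k\le m$. Take $J=\{k+1,\dots,2k\}$ and $h_j=a_{2k}/\sqrt k$ on $J$. These blocks have at most $m/(2\epsilon)\le n$ records in total. By (12), each forces
$$\sum_{j\in J}s_j^2\ge\frac{k^2a_{2k}^2}{400\epsilon^2}.$$
The sets $J$ are disjoint, and $\sum_{2k\le j<4k}ja_j^2\le8k^2a_{2k}^2$. Hence $\sum_{4\le j\le m}ja_j^2\lesssim(n\epsilon r)^2$. The terms with $j\le3$ total at most $6B_{k_0}^2$. ∎

### B.4 Proof of Theorem 7

*Upper bounds.* Let $\Gamma'=\sup_{h\in\mathcal X}\sum_{j\le m}h_j^*$. Soft-threshold the standardized coefficients of each record at $\Gamma'/m$. Fewer than $m$ remain nonzero, so the resulting mean has $\Delta_1\le2\Gamma'/n$. The ICLP then satisfies (5) with $\sigma\lesssim\Gamma'/(n\epsilon)$.

For an ellipsoid, keep the first $m$ coordinates and take $\lambda_j=a_j$. Then $\Delta_1\le2\sqrt{B_m}/n$, $\operatorname{tr}C=B_m$, and the bias is at most $B_m/m$.

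*Lower bounds.* We smooth the noise and use a Cramér–Rao argument. Restrict an additive $\epsilon$-DP release $f_D+\zeta$ to at most $m$ coordinates, and let $r^2>0$ bound its squared error there. For the first claim, we also standardize these coordinates and take $r^2=m\sigma^2$. Absorb $\mathbb E\zeta$ into $f$. Then $|f_D-\bar x_D|\le r$ and $\mathbb E|\zeta|^2\le r^2$.

Let $\Sigma=\operatorname{Cov}\zeta+(r^2/m)I$ and let $G\sim N(0,\Sigma)$ be independent of $\zeta$. Write $e^{-\Psi}$ for the density of $X=\zeta+G$. As for any Gaussian mixture, $\nabla^2\Psi\preceq\Sigma^{-1}$.

Let $u=f_D-f_{D'}$ for adjacent datasets. The likelihood ratio of $\zeta+u$ to $\zeta$ lies in $[e^{-\epsilon},e^\epsilon]$. Comparing means gives, for every $z$,
$$\langle z,u\rangle\le(e^\epsilon-1)(z^\top\Sigma z)^{1/2}.$$
Hence $u^\top\Sigma^{-1}u\le3\epsilon^2$. Privacy also gives $|\Psi(y\pm u)-\Psi(y)|\le\epsilon$. With the Hessian bound, Taylor's theorem yields $|\langle\nabla\Psi(y),u\rangle|\le3\epsilon$ for all $y$.

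Sum this along a path from the zero dataset to the constant dataset $(x,\dots,x)$. For $Y=\nabla\Psi(X)$ we obtain
$$K:=\sup_{x\in\mathcal X}\langle Y,x\rangle\le3m+2r|Y|.$$
The identity $Y=\mathbb E[\Sigma^{-1}G\mid X]$ gives
$$\mathbb EY_jX_j=1,\qquad\mathbb EY_j^2\le m/r^2,\qquad\mathbb EY_j^4\le3m^2/r^4.$$
Consequently $(\mathbb EK^2)^{1/2}\le5m$. Also $\mathbb E|X|^2\le3r^2$.

For the first claim, $\mathbb EX_j^2\le3\sigma^2$, so $\mathbb EY_j^2\ge1/(3\sigma^2)$. By Hölder's inequality,
$$\mathbb E|Y_j|\ge(\mathbb EY_j^2)^{3/2}(\mathbb EY_j^4)^{-1/2}\ge1/(9\sigma).$$
For each $h\in\mathcal X$, orthosymmetry gives $K\ge\sum_j|Y_j||h_j|/\sqrt{\lambda_j}$, where the sum runs over the retained coordinates. Taking expectations and optimizing over these coordinates and $h$ gives $\Gamma'\le45m\sigma$.

For an ellipsoid, retain the first $m$ coordinates. Then $K^2=\sum_{j\le m}a_j^2Y_j^2$, and
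$$\sum_{j\le m}a_j=\mathbb E\sum_{j\le m}a_jY_jX_j\le(\mathbb EK^2)^{1/2}(\mathbb E|X|^2)^{1/2}\le5\sqrt3\,mr.$$
This proves the second claim. ∎
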